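# Weights for which Fisher scoring is attracted to the best low–rank approximation, with application to count data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine all strictly positive $I\times J$ weight matrices $W$ for which full–step Fisher scoring is locally attracted to the best weighted rank–$K$ approximation of almost every data matrix. For $K=1$ the condition is that $W$ has rank at most two. For $K=\min\{I,J\}-1$ it is that the entry–wise inverse of $W$ has rank at most two. For every rank in between, $W$ must be a rank–one matrix with at most one entry increased. The same conditions decide whether complex matrices of rank $K$ can approximate real data better than real ones. For positive data, a non–degenerate best rank–one approximation is attracting under all weights, whereas in higher ranks generic weights admit counterexamples with positive integer entries.**

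***Index Terms*— Weighted low–rank approximation; Fisher scoring; Gauss–Newton method; Maximum likelihood; Real and complex approximation; Count data**

## I. INTRODUCTION

Weighted low–rank approximation is the maximum likelihood problem for a low–rank signal whose entries are observed with independent normal errors of known, unequal precision. If the weight matrix has rank one, then rescaling reduces the problem to the theorem of Eckart and Young [7]. For general weights there may be several local minima, see Srebro and Jaakkola [12], and the problem is NP–hard, see Gillis and Glineur [8]. One therefore relies on iterative methods, and a minimal requirement is that they converge to the best approximation when started close to it.

Ispány et al. [10] proposed Fisher scoring for this problem, described the null space of the Fisher information, and used the method as the inner step of a logistic algorithm for mortality tables. In this model scoring is the Gauss–Newton method, whose local rate is the length of the residual times a curvature, see Chapter 9 in [1]. In general least squares problems a minimum with a large residual may repel the method, see Bock [2] and Dedieu and Shub [5]. For low–rank problems, Tran–Dinh [15] proved local convergence under a small–residual condition, and Terray [14] gives an extensive account of related algorithms. Li et al. [11] obtained guarantees for alternating minimization, assuming weights spectrally close to constant and an incoherent signal.

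The weights are known before the data arrive, while the residual is not. We therefore ask which weights make scoring locally convergent to the maximum likelihood estimate *with no assumption on the residual*. We have not found this question in the literature.

In the first part of the paper we answer it for all sizes and ranks. The answer is algebraic and does not depend on the spread of the weights. For example, take $4\times4$ matrices, rank two and unit weights. Raising one weight by any amount preserves local convergence for almost all data, but lowering one weight by any amount destroys it on an open set of data. We also show that the good weights are exactly those for which complex approximants offer no advantage. A gap between the real and the complex problem is known for exact matrix completion, see [6].

In the second part we turn to non–negative integer–valued data, the setting of [10]. Non–negativity removes the instability in rank one, but in general not in higher ranks.

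Section II recalls the local theory of scoring, and Section III states the classification. Section IV reduces its necessity part to three small problems, which are solved in Section V. Section VI treats count data. All proofs are collected in the Appendix.

### Notation

Throughout, $1\le K<\min\{I,J\}$, the weight matrix $W\in\mathbb R^{I\times J}$ is strictly positive, and $S:=(w_{ij}^{-1})$ is the matrix of variances. For real or complex $N$ let $\|N\|_W^2:=\sum_{i,j}w_{ij}|n_{ij}|^2$, and let $\|\cdot\|_F$ be the unweighted norm. We write $|x|$ for the Euclidean norm of a vector, $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $*$ for the conjugate transpose and $\circ$ for the entry–wise product. A scalar added to an operator stands for that multiple of the identity. *Rescaling* means multiplying the rows and columns of $W$ by positive numbers. It is induced by an isometry of the matrix space that preserves ranks and signs.

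## II. FISHER SCORING NEAR A BEST APPROXIMATION

In this section $\langle\cdot,\cdot\rangle$ is any scalar product on $\mathbb R^{I\times J}$, with norm $\|\cdot\|$. Let $D$ be a real matrix with $\mathsf{rank}(D)>K$. A *best approximation* of $D$ minimizes $\|D-N\|$ over real $N$ of rank at most $K$. Its rank is exactly $K$, since otherwise adding a dyad would improve it.

Let $M=UV^\top$ have rank $K$, where $U\in\mathbb R^{I\times K}$ and $V\in\mathbb R^{J\times K}$. The tangent space $\mathcal T_M$ consists of the matrices $T=XV^\top+UY^\top$. The Fisher information is the quadratic form $(X,Y)\mapsto\|T\|^2$, and its null space is $\{(UR,-VR^\top):R\in\mathbb R^{K\times K}\}$ by Lemma 1 in [10]. Fix a complement of this null space that depends smoothly on $(U,V)$, for instance the orthogonal one.

ALGORITHM: Full–step Fisher scoring
INPUT: Data matrix $D$, initial factors $U,V$ of rank $K$.
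REPEAT
1. Find $(X,Y)$ in the complement minimizing $\|D-UV^\top-XV^\top-UY^\top\|$.
2. Replace $(U,V)$ by $(U+X,V+Y)$.

UNTIL convergence.

We call $M$ *stationary* if $E:=D-M$ is orthogonal to $\mathcal T_M$. Adding a null vector to $(X,Y)$ changes $XY^\top$ by an element of $\mathcal T_M$. Hence at a stationary point
$$\langle\mathcal LT,T\rangle:=2\langle E,XY^\top\rangle,\qquad T=XV^\top+UY^\top, \tag{1}$$
defines a self–adjoint operator $\mathcal L$ on $\mathcal T_M$, independent of the factorization. Let $\rho$ be its spectral radius. The next lemma adapts the classical theory [1], [5] to the redundant parametrization.

*Lemma 1:* Let $M=UV^\top$ be stationary. If $\rho<1$, then from all starting points near $(U,V)$ the products of the iterates converge to $M$ at least linearly. If $\rho>1$, then $(U,V)$ has a neighborhood which the iterates leave from almost every starting point in it.

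The operator $\mathcal L$ is the linearization of the iteration and vanishes only if $E=0$. Thus the quadratic convergence stated in [10] requires an exact fit.

For complex increments $X,Y$, write $T=T_1+\mathrm iT_2$ with $T_1,T_2$ real. Expanding the square at a stationary point gives, up to terms of third order,
$$\|D-(U+X)(V+Y)^\top\|^2=\|E\|^2+\langle(1-\mathcal L)T_1,T_1\rangle+\langle(1+\mathcal L)T_2,T_2\rangle. \tag{2}$$
At a best approximation $1-\mathcal L$ is therefore positive semidefinite. We call the approximation *non–degenerate* if $1-\mathcal L$ is positive definite. Moreover, $\rho>1$ holds there if and only if $1+\mathcal L$ has a negative direction. The operator $1+\mathcal L$ is also the Hessian for the mirrored data $M-E$, which is Bock's interpretation [2].

*Lemma 2:* For almost every $D$ the best approximation is unique and $\rho\ne1$.

We call $D$ *repelling* if $\rho>1$ at each of its best approximations. A norm, or a weight matrix, is *$K$–unstable* if it admits a repelling data matrix in rank $K$.

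*Lemma 3:* If $\rho>1$ at some best approximation of some $D$, then the norm is $K$–unstable. The pairs consisting of a Euclidean norm and a repelling matrix for it form an open set.

## III. CLASSIFICATION OF THE WEIGHTS

*Theorem 1:* For a strictly positive $W$ and $1\le K<\min\{I,J\}$ the following are equivalent.

(a) For almost every real $D$, the best rank–$K$ approximation in $\|\cdot\|_W$ is unique and has $\rho<1$.

(b) For every real $D$, no complex matrix of rank at most $K$ is closer to $D$ in $\|\cdot\|_W$ than the best real one.

(c) One of the following holds:

- (c1) $K=1$ and $\mathsf{rank}(W)\le2$;
- (c2) $K=\min\{I,J\}-1$ and $\mathsf{rank}(S)\le2$;
- (c3) $2\le K\le\min\{I,J\}-2$ and $W=R+\tau e_ie_j^\top$ for some positive rank–one matrix $R$, some cell $(i,j)$ and some $\tau\ge0$.

If these conditions fail, then the repelling matrices form a non–empty open cone.

In the normal model $D$ has an everywhere positive density. Under (c), scoring is thus locally convergent to the maximum likelihood estimate with probability one, at every noise level. Otherwise the estimate repels scoring with positive probability, whose size we do not estimate.

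As an example of instability, let $K=1$ and
$$W=\begin{bmatrix}100&1&1\\1&100&1\\1&1&100\end{bmatrix},\qquad D=\begin{bmatrix}3.05&-2&3\\-2&3.05&3\\3&3&3\end{bmatrix}. \tag{3}$$
The unique best approximation is $3\cdot\mathbf 1\mathbf 1^\top$, and $\rho\ge10/9$, see the Appendix.

The implication (b)$\Rightarrow$(a) follows from (2) and Lemma 2. The next one rests on hidden convexity.

*Proposition 1:* Condition (c) implies (b).

The main work is to construct repelling data for *every* $W$ that violates (c). The difficulty is to make the unstable point a global minimum.

## IV. REDUCTION TO SMALL MATRICES

Let $u\in\mathbb R^I$ and $v\in\mathbb R^J$ be non–zero. Choose $P\in\mathbb R^{(I-1)\times I}$ and $Q\in\mathbb R^{(J-1)\times J}$ with null spaces $\mathbb Ru$ and $\mathbb Rv$, and put $\pi(N):=PNQ^\top$. The *quotient norm* of $N'$ is $\min\{\|N\|_W:\pi(N)=N'\}$. Its dual with respect to the Frobenius pairing is
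$$Z\mapsto\|P^\top ZQ\|_S. \tag{4}$$
Adding a large multiple of $uv^\top$ to the data uses up one unit of rank and leaves a problem in this quotient.

*Lemma 4:* Let $K\ge2$. If $\pi(D)$ is repelling in rank $K-1$ for the quotient norm, then $D+tuv^\top$ is repelling in rank $K$ for $W$ for all large $t$.

*Lemma 5:* Suppose that $W$ has a $K'$–unstable $I'\times J'$ submatrix, where $K'\le K$, $I'-K'\le I-K$ and $J'-K'\le J-K$. Then $W$ is $K$–unstable. If the submatrix has non–negative repelling data, then so does $W$.

## V. THREE OBSTRUCTIONS

For $2\times2$ matrices and $K=1$, any scalar product can be treated explicitly. Fix a sign and define the self–adjoint operator $\Lambda$ by $\langle\Lambda N,N\rangle=\pm2\det N$. It has eigenvalues $\lambda_1\ge\lambda_2>0>\lambda_3\ge\lambda_4$, with orthonormal eigenvectors $B_1,\dots,B_4$. Put
$$M_\pm:=\pm\frac{B_1}{\sqrt{\lambda_1}}+\frac{B_3}{\sqrt{|\lambda_3|}},\qquad D:=\Big(1-\frac{\lambda_3}{\lambda_1}\Big)\frac{B_3}{\sqrt{|\lambda_3|}}. \tag{5}$$

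*Lemma 6:* Both $M_+$ and $M_-$ are best rank–one approximations of $D$. At each of them $B_4$ is tangent and $\langle\mathcal LB_4,B_4\rangle=\lambda_4/\lambda_1$. If $\lambda_1>\lambda_2$, then they are non–degenerate and there are no others.

Since the sign is at our disposal, the norm is $1$–unstable whenever $\lambda_1\ne|\lambda_4|$. A $3\times3$ determinant detects this asymmetry, which explains the rank–two thresholds in Theorem 1.

*Lemma 7:* Let $C$ be a non–singular positive $3\times3$ matrix, and let $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ be pairwise independent. If the squared norm or the squared dual norm is $N\mapsto\sum_{i,j}c_{ij}(\xi_i^\top N\xi_j)^2$, then $\lambda_1\ne|\lambda_4|$.

*Proposition 2:* Let $I=J=3$. If $\det S\ne0$, then $W$ is $2$–unstable, with positive repelling data. If $\det W\ne0$, then $W$ is $1$–unstable.

The third obstruction separates a lowered weight from a raised one.

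*Proposition 3:* Let $I=J=4$ and let all weights outside the first column equal $1$. If at least two entries of the first column exceed its minimum, then $W$ is $2$–unstable.

## VI. APPLICATION TO COUNT DATA

The negative entries in (3) are unavoidable, but this is special to rank one.

*Theorem 2:* Let $W$ be strictly positive.

(i) Let $K=1$ and $\mathsf{rank}(D)>1$. If $D$ is non–negative, then $\rho\le1$ at every best approximation. If $D$ is positive, then $\rho<1$ at every non–degenerate best approximation.

(ii) Let $K\ge2$ and suppose that (c) fails. If $K=2$, suppose also that deleting a single row or column of $W$ never leaves a matrix of rank one. Then there is a repelling matrix with positive integer entries.

The rank chosen for the mortality tables in [10] is $K=2$. By (ii), a single non–zero $3\times3$ minor of $S$ then suffices for some table of counts to be repelling. This concerns the weighted least squares step, and we make no claim about the Hungarian data themselves. We have not decided whether the extra assumption for $K=2$ in (ii) can be dropped. Theorem 1 does not need it.

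## VII. APPENDIX

**Proof of Lemma 1.** The iteration map $\Phi$ is smooth. It fixes the manifold of factorizations of $M$, whose tangent space is the null space of the Fisher information. Differentiating the normal equations of Step 1 and using (2), we see that $\Phi'$ is the identity on this null space and induces $1-(1-\mathcal L)=\mathcal L$ on the quotient $\mathcal T_M$.

Take local coordinates $(a,b)$, with $b\in\mathcal T_M$, in which the fixed manifold is $b=0$ and
$$\Phi(a,b)=\big(a+O(\|b\|),\ \mathcal Lb+o(\|b\|)\big)\quad\text{as }(a,b)\to0.$$
If $\rho<1$, then $b$ contracts geometrically and the increments of $a$ are summable. This proves the first claim.

If $\rho>1$, split the space into the spectral subspace of $\Phi'$ for the eigenvalues of modulus greater than one and its invariant complement, and use adapted norms. Take a small closed ball and two points in it whose difference has its first component at least as long as its second. The difference of their images has the same property, and its first component is longer by a fixed factor. Hence the closed set of points whose orbits stay in the ball meets each line parallel to an expanding eigenvector at most once. By Fubini's theorem it is a null set. ∎

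**Proof of Lemma 2.** The distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. The pairs $(M,E)$ with $\mathsf{rank}(M)=K$ and $E\perp\mathcal T_M$ form a manifold of dimension $IJ$. On it $\rho$ is continuous, and it is positively homogeneous in $E$, so $\{\rho=1\}$ is a null set. Its image under the smooth map $(M,E)\mapsto M+E$ is also null. ∎

**Proof of Lemma 3.** If $M$ is a best approximation of $D$ and $0<t<1$, then $M$ is the unique best approximation of $M+t(D-M)$, with spectral radius $t\rho$. This gives the first claim. If norms and data converge, then every sequence of best approximations has a subsequence converging to a best approximation of the limit problem. The second claim follows from the continuity of $\rho$. ∎

**Proof of Proposition 1.** We use two facts.

First, a positive matrix of rank at most two can be rescaled to $(\alpha_i+\beta_j)$ with $\alpha_i,\beta_j>0$. Indeed, its columns are strictly positive combinations of two positive vectors. Its entries are thus $p_ir_j+q_it_j$ with all factors positive, and we divide by $q_ir_j$. We write $A:=\mathsf{diag}(\alpha)$ and $B:=\mathsf{diag}(\beta)$.

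Second, let $P,R$ be real symmetric matrices and let $\xi\neq0$ be a complex vector with $\xi^*P\xi=0$. Then there is a real $\eta$ with
$$|\eta|=|\xi|,\qquad\eta^\top P\eta=0,\qquad\eta^\top R\eta\le\xi^*R\xi. \tag{6}$$
This is a standard device, cf. Brickman [3] and Sturm and Zhang [13]. The values of the form $P$ on the real and imaginary parts of $\xi$ sum to zero, and multiplication by $\mathrm i$ interchanges them. After multiplication by a suitable phase both values vanish. The Rayleigh quotient of $R$ at $\xi$ is a convex combination of its values at the non–zero parts, so a multiple of one part satisfies (6).

*Case (c1).* Let $w_{ij}=\alpha_i+\beta_j$ and $N=txy^*$, with $t\ge0$ and $|x|=|y|=1$. Then
$$\|D-N\|_W^2-\|D\|_W^2=t^2(x^*Ax+y^*By)-2t\,\mathrm{Re}\,x^*(W\circ D)y.$$
For fixed $t$ this is $\xi^*R\xi$ with $\xi=(x,y)$ and $R$ real symmetric. Apply (6) with the form $|x|^2-|y|^2$ as $P$. We obtain real unit vectors $x,y$ that do at least as well.

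*Case (c2).* Let $I\le J$ and $s_{ij}=\alpha_i+\beta_j$. A matrix of rank at most $I-1$ satisfies $x^*N=0$ for some unit vector $x$. If $d_j$ are the columns of $D$, then the squared distance from $D$ to $\{N:x^*N=0\}$ is
$$\sum_j\frac{|x^*d_j|^2}{\mu+\beta_j},\qquad\mu:=x^*Ax.$$
By (6) with $P=A-\mu$, some real unit vector has the same $\mu$ and gives no larger distance.

*Case (c3).* Rescale and permute so that $W=\mathbf 1\mathbf 1^\top+\tau e_1e_1^\top$. For $\tau=0$ the claim is the Eckart–Young theorem. For $\tau>0$ and $\theta\in\mathbb R$ put
$$f(N,\theta):=\|D-N\|_F^2+2\theta\,\mathrm{Re}(d_{11}-n_{11})-\theta^2/\tau.$$
Then $f(N,\theta)\le\|D-N\|_W^2$, with equality if $\tau(d_{11}-n_{11})=\theta$.

Minimizing $f$ over rank at most $K$ is the unweighted approximation problem for $D+\theta e_1e_1^\top$. Hence the real and complex minima have a common value $\psi(\theta)$. The set $\mathcal M(\theta)$ of real minimizers is connected, being a point or a continuous image of a Grassmannian.

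The concave function $\psi$ tends to $-\infty$ at both ends, so it has a maximizer $\theta_0$. By Danskin's theorem [4], its one–sided derivatives there are the minimum and the maximum of $\partial f/\partial\theta$ over $\mathcal M(\theta_0)$. By connectedness, $\partial f/\partial\theta$ vanishes at some $M\in\mathcal M(\theta_0)$. Therefore $\|D-M\|_W^2=\psi(\theta_0)\le\|D-N\|_W^2$ for every complex $N$ of rank at most $K$. ∎

**Proof of Lemma 4.** Change bases so that $u=e_1$, $v=e_1$ and $\pi$ extracts the lower right block. Let $t\to\infty$ along a sequence, and let
$$M_t=te_1e_1^\top+N_t,\qquad N_t=\begin{bmatrix}\alpha_t&b_t^\top\\a_t&C_t\end{bmatrix},$$
be best approximations of $D+te_1e_1^\top$. It suffices to show that $\rho>1$ along a subsequence. Since $te_1e_1^\top$ is a competitor, $N_t$ is bounded, and we may assume $N_t\to N$. With $\kappa:=\sqrt{t+\alpha_t}$ we have
$$\mathsf{rank}(M_t)=1+\mathsf{rank}(C_t-a_tb_t^\top/\kappa^2).$$
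Thus $\mathsf{rank}\,\pi(N)\le K-1$. By the same formula, every matrix with this property is a limit of admissible matrices $N_t$. Hence $N$ minimizes $\|D-N\|$ subject to $\mathsf{rank}\,\pi(N)\le K-1$. This means that $\pi(N)=U'V'^\top$ is a best approximation of $\pi(D)$ and that $D-N\perp\ker\pi$.

Write $C_t-a_tb_t^\top/\kappa^2=U_t'V_t'^\top$ with $(U'_t,V'_t)\to(U',V')$. Let $T'=X'V'^\top+U'Y'^\top$ be a negative direction of $1+\mathcal L$ in the quotient problem, and let $T=\begin{bmatrix}\gamma&q^\top\\p&T'\end{bmatrix}$ be its preimage of least norm. Put
$$U_t=\begin{bmatrix}\kappa&0\\a_t/\kappa&U'_t\end{bmatrix},\quad V_t=\begin{bmatrix}\kappa&0\\b_t/\kappa&V'_t\end{bmatrix},\quad X_t=\begin{bmatrix}\gamma/\kappa&0\\p/\kappa&X'\end{bmatrix},\quad Y_t=\begin{bmatrix}0&0\\q/\kappa&Y'\end{bmatrix}.$$
Then $U_tV_t^\top=M_t$ and $T_t:=X_tV_t^\top+U_tY_t^\top\to T$, while $X_tY_t^\top$ tends to a preimage of $X'Y'^\top$. Since the residual tends to $D-N\perp\ker\pi$, formula (1) shows that $\langle(1+\mathcal L)T_t,T_t\rangle$ tends to the corresponding negative value in the quotient. ∎

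**Proof of Lemma 5.** For coordinate vectors $u,v$, the quotient norm is the weighted norm of the submatrix obtained by deleting one row and one column. Apply Lemma 4 $K-K'$ times, each time bordering the data by zeros and one large positive entry. This gives repelling data in rank $K$ for a submatrix of $W$.

Now fill the remaining rows and columns with zeros. The best approximations are the old ones padded with zeros, and padding $X,Y$ with zeros changes neither $\|T\|$ nor (1). ∎

Padding also preserves non–degeneracy, because the new rows of $X$ and $Y$ add a positive definite term to $\|T\|^2$ and nothing to (1).

**Proof of Lemma 6.** Let $M=M_\pm$. Then $\langle\Lambda M,M\rangle=0$, so $M$ has rank one, and $D-M=-\Lambda M/\lambda_1$. For singular $N$ we have $2\langle\Lambda M,N-M\rangle=-\langle\Lambda(N-M),N-M\rangle$. Hence
$$\|D-N\|^2-\|D-M\|^2=\langle(1-\Lambda/\lambda_1)(N-M),N-M\rangle\ge0.$$
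Comparison with (2) gives $\langle\mathcal LT,T\rangle=\langle\Lambda T,T\rangle/\lambda_1$ on $\mathcal T_M=(\Lambda M)^\perp$, and this space contains $B_4$.

If $\lambda_1>\lambda_2$, equality requires $N-M\in\mathbb RB_1$, and the only singular matrices on this line are $M_\pm$. They are non–degenerate because $B_1\notin\mathcal T_M$. ∎

**Proof of Lemma 7.** The given form has matrix $G=\sum c_{ij}\,\xi_i\xi_i^\top\otimes\xi_j\xi_j^\top$. The form $2\det$ has matrix $\Omega\otimes\Omega$, where $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and $(\Omega\otimes\Omega)^2=1$. Up to sign,
$$\Theta:=(\Omega\otimes\Omega)G=\sum_{i,j}c_{ij}A_i\otimes A_j,\qquad A_i:=\Omega\xi_i\xi_i^\top,$$
equals $\Lambda^{-1}$ in the first case and is similar to $\Lambda$ in the second. We have $\mathrm{tr}A_i=0$, and
$$\mathrm{tr}(A_iA_kA_m)=(\xi_i^\top\Omega\xi_k)(\xi_k^\top\Omega\xi_m)(\xi_m^\top\Omega\xi_i)$$
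is alternating in $(i,k,m)$, with a value $\delta\neq0$ at $(1,2,3)$. Thus
$$\mathrm{tr}\,\Theta=0,\qquad\mathrm{tr}\,\Theta^3=6\delta^2\det C\ne0.$$
If two eigenvalues of $\Theta$ were opposite, then so would be the other two, and $\mathrm{tr}\,\Theta^3$ would vanish. ∎

The next two proofs use a standard consequence of compactness and the implicit function theorem.

(P) Consider a continuous family of minimization problems on a closed set, whose minimizers stay bounded. Suppose that at one parameter value there are exactly two global minimizers, that the set and the family are smooth near them, and that both are non–degenerate. Then for nearby parameters there is exactly one stationary point near each. These points are non–degenerate, depend smoothly on the parameter, and include all global minimizers. In particular, *if their values are equal, then both are global minimizers*.

**Proof of Proposition 2.** Let $\det S\ne0$ and take $u=v=\mathbf 1$, $Q=P$. The columns of $P$ are pairwise independent. By (4) and Lemmas 7, 6 and 3, the quotient norm is $1$–unstable. Lemma 4 gives repelling data $D+t\mathbf 1\mathbf 1^\top$, which are positive for large $t$.

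Now let $\det W\ne0$, and permute so that $w_{11}w_{22}\ne w_{12}w_{21}$. Let $R_\varepsilon$ have rows $(1,0)$, $(0,1)$, $(\varepsilon,\varepsilon)$. Put $\iota_\varepsilon(N):=R_\varepsilon NR_\varepsilon^\top$ and give $\mathbb R^{2\times2}$ the norm $\|\iota_\varepsilon(N)\|_W$.

At $\varepsilon=0$ the eigenvalues of $\Lambda$ are $\pm(w_{11}w_{22})^{-1/2}$ and $\pm(w_{12}w_{21})^{-1/2}$, which are distinct. By Lemma 7, one choice of the sign of $\Lambda$ gives $|\lambda_4|>\lambda_1$ along a sequence $\varepsilon\to0$. With this sign, define $D^\varepsilon$ and $M^\varepsilon_\pm$ by (5), continuously in $\varepsilon$, and write $\iota_\varepsilon(M^\varepsilon_\pm)=u_\pm v_\pm^\top$ with continuous factors. The sum $M_+^\varepsilon+M_-^\varepsilon$ is a non–zero multiple of $B_3$ and hence invertible. So $u_+,u_-$ are independent, as are $v_+,v_-$.

Define $\widehat D^\varepsilon\in\mathbb R^{3\times3}$ by
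$$\widehat D^\varepsilon-\iota_\varepsilon(D^\varepsilon)\perp\mathrm{range}\,\iota_\varepsilon,\qquad\widehat D^\varepsilon-u_\pm v_\pm^\top\perp e_3v_\pm^\top,\ u_\pm e_3^\top,\qquad\widehat D^\varepsilon\perp e_3e_3^\top.$$
These nine conditions prescribe its scalar products with a basis. Hence $\widehat D^\varepsilon$ is well defined and continuous in $\varepsilon$, and $\widehat D^0=\iota_0(D^0)$.

The tangent space at $u_\pm v_\pm^\top$ is spanned by $\iota_\varepsilon(\mathcal T_{M^\varepsilon_\pm})$, $e_3v_\pm^\top$ and $u_\pm e_3^\top$. Thus both matrices $u_\pm v_\pm^\top$ are stationary for $\widehat D^\varepsilon$. By Pythagoras' theorem they are equally far from it. At $\varepsilon=0$ they are its only best approximations and are non–degenerate, by Lemma 6 and padding.

By (P), both are best approximations for small $\varepsilon$. The direction $\iota_\varepsilon(B_4)$ gives $\rho\ge|\lambda_4|/\lambda_1>1$ along our sequence, and Lemma 3 applies. ∎

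**Proof of Proposition 3.** We construct data with two best approximations, at least one of which has $\rho>1$.

*Step 1: reformulation.* Rescale the first column $a$ of $W$ so that all $a_k<1$, and put $\gamma_k:=a_k/(1-a_k)$. Number the rows so that $\gamma_2$ is the minimum and $\gamma_1,\gamma_3>\gamma_2$. Multiplying all matrices on the left by an orthogonal matrix, we may replace $\mathsf{diag}(a)$ by any orthogonally similar matrix $A$. Thus $\Gamma:=(A^{-1}-1)^{-1}$ may be any symmetric matrix with eigenvalues $\gamma_k$.

Take $D=[d,D_2]$ with $D_2\in\mathbb R^{4\times3}$ and $D_2D_2^\top=1+\mathsf{diag}(s)$, where $s=(\sigma,1,0,-1)$ and $\sigma>1$. Over both fields,
$$(d-m)^*A(d-m)=\min_z\big\{(d-z)^*\Gamma(d-z)+|z-m|^2\big\}.$$
By the Eckart–Young theorem, rank–two approximation therefore amounts to minimizing
$$h(z):=z^*\Gamma z-2\,\mathrm{Re}\,c^\top z+\varphi(p),\qquad c:=\Gamma d,\quad p_k:=|z_k|^2.$$
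Here $\varphi=\mu_3+\mu_4$, and $\mu_1\ge\dots\ge\mu_4$ are the eigenvalues of $\mathsf{diag}(s)+zz^*$. They are the roots of the secular polynomial (see [9])
$$\chi(\mu)=\prod_k(\mu-s_k)-\sum_kp_k\prod_{m\ne k}(\mu-s_m). \tag{7}$$
More precisely, for a fixed constant $h_0$, the rank–two truncated SVD $M(z)$ of $[z,D_2]$ has squared error at most $h(z)+h_0$. If $z$ is a real minimizer, then equality holds and $M(z)$ is a best approximation.

Where the roots are simple, put $g:=\nabla\varphi$, $H:=\nabla^2\varphi$ and $C:=\Gamma+\mathsf{diag}(g)$. A real $z$ is stationary if and only if $Cz=c$. With $Z:=\mathsf{diag}(z)$, half the real Hessian of $h$ is $\mathcal H:=C+2ZHZ$. For real $\delta$ we have
$$h(z+\mathrm it\delta)=h(z)+t^2\delta^\top C\delta+O(t^4).$$
If $\delta^\top C\delta<0$, the error decreases to second order along the smooth curve $M(z+\mathrm it\delta)$. By (2) and Lemma 3, it suffices to find $\Gamma$, $c$ and a real global minimizer, with simple roots, at which $C$ has a negative direction.

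*Step 2: two symmetric minimizers.* Let $\Gamma$ have eigenvectors $e_1+e_4$, $e_2$, $e_3$, $e_1-e_4$, with eigenvalues $\gamma_1,\gamma_2,\gamma_3,\gamma_4$. Put
$$\kappa:=\sqrt{\gamma_2/(1+\gamma_2)},\qquad c:=\big(\kappa(1+\gamma_2)+\gamma_3-\gamma_2\big)e_3.$$
On the real plane $z_1=z_4=0$ the roots are $\sigma$, $-1$, $x^2$ and $y^2$, where $x\ge1\ge y\ge0$, $xy=|z_3|$ and $x^2+y^2=1+z_2^2+z_3^2$. There $\varphi=y^2-1$, and up to a constant
$$h=(1+\gamma_2)(y-\kappa x)^2+(\gamma_3-\gamma_2)(z_3-1)^2+2\kappa(1+\gamma_2)(|z_3|-z_3).$$
So $h$ has exactly two minimizers on this plane, given by $z_3=1$ and $z_2^2=\kappa+\kappa^{-1}-2>0$. They are non–degenerate, since $(y-\kappa x,z_3)$ are local coordinates near each.

When all $p_k>0$, the roots strictly interlace the $s_k$. A root $\mu$ with unit eigenvector $\omega$ then satisfies $\partial\mu/\partial p_k=(z^\top\omega)^2/(\mu-s_k)$. Thus $g_4\ge0$ and $g_1\ge-|z|^2/(\sigma-1)$.

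Since $\varphi(p)\ge\varphi(0)$, all global minimizers lie in an open ball that does not depend on $\sigma$. Fix $\sigma>1/\kappa$ so large that the lower bound for $g_1$ is at least $-\gamma_2/2$ on this ball. By integration and continuity, on the ball,
$$h(z)\ge h(0,z_2,z_3,0)+\tfrac12\gamma_2(z_1^2+z_4^2).$$
The two points found above are therefore the only global minimizers in $\mathbb R^4$, and they are non–degenerate. They share a value $p^0$ of $p$, at which the roots $\sigma>1/\kappa>\kappa>-1$ are simple. So (7) defines $\varphi$ smoothly in a full neighborhood of $p^0$.

*Step 3: the signature of $H$.* The map $p\mapsto\chi$ is an affine bijection onto the monic quartics, so the roots are local coordinates near $p^0$. Along a line in $p$–space $\ddot\chi=0$, which gives $\ddot\mu_k=2\dot\mu_k\sum_{m\ne k}\dot\mu_m/(\mu_k-\mu_m)$. Hence
$$\ddot\varphi=-2\sum_{k=1,2}\ \sum_{m=3,4}\frac{\dot\mu_k\dot\mu_m}{\mu_k-\mu_m}.$$
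The $2\times2$ Cauchy matrix in this expression is invertible, so $H^0:=H(p^0)$ has signature $(2,2)$.

At the two minimizers $z_2\ne0$ and $c_2=0$, so $g_2=-\gamma_2$ and the second row of $C$ vanishes. Non–degeneracy then gives $H^0_{22}>0$. Since $H^0$ has two positive eigenvalues, there is $\nu\in\mathbb R^4$ with
$$(H^0\nu)_2=0,\qquad\nu^\top H^0\nu>0,\qquad\nu_1\nu_4\ne0.$$
The last condition is reached by a small perturbation, because $\nu_1,\nu_3,\nu_4$ are free coordinates on the hyperplane $(H^0\nu)_2=0$.

*Step 4: a symmetric perturbation.* Put $n_k:=\gamma_4+g_k(p^0)>0$ for $k=1,4$. For small $\eta\neq0$ let
$$z:=(\eta n_1\nu_1,\ z_2,\ 1,\ \eta n_4\nu_4),$$
where $z_2>0$ is determined by $g_2=-\gamma_2$. This is possible since $H^0_{22}>0$. Replace $c$ by $Cz$. The new $c$ has $c_2=0$ and tends to the old one as $\eta\to0$. Let $R$ be the reflection of the second coordinate. By symmetry and (P), $z$ and $Rz$ are the only global minimizers, and they are non–degenerate.

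For $\nu'\in\mathbb R^4$ put $b:=\mathcal HZ^{-1}\nu'$, with $\mathcal H$ and $H$ evaluated at $z$. As $\eta\to0$, the linear forms $b_2/(2z_2)$ and $\eta(b_1-b_4)$ in $\nu'$ converge to
$$(H^0\nu')_2\qquad\text{and}\qquad\nu_1'/\nu_1-\nu'_4/\nu_4.$$
These limits are independent and vanish at $\nu$. Hence we can fix a small $\eta$ and a vector $\nu'$ near $\nu$ such that
$$b_2=0,\qquad b_1=b_4,\qquad\nu'^\top H\nu'>0.$$

*Step 5: breaking the symmetry.* The vector $b$ lies in the span of $e_1+e_4$ and $e_3$. Since $\gamma_1,\gamma_3>\gamma_2$, we have $b=(\Gamma-\gamma_2)r$ for some $r$ in this span. With the skew–symmetric matrix $\Xi:=e_2r^\top-re_2^\top$ put
$$\Gamma_\varepsilon:=\mathrm e^{\varepsilon\Xi}\Gamma\mathrm e^{-\varepsilon\Xi}=\Gamma+\varepsilon(be_2^\top+e_2b^\top)+O(\varepsilon^2),\qquad c_\varepsilon:=c+\varepsilon\theta e_2.$$
Let $z_+$ and $z_-$ be the stationary points continuing $z$ and $Rz$. The difference of their values, divided by $\varepsilon$, is smooth in $(\varepsilon,\theta)$ and equals $4z_2(b^\top z-\theta)$ at $\varepsilon=0$. So there is a smooth $\theta(\varepsilon)$, with $\theta(0)=b^\top z$, for which the values are equal. By (P), both $z_\pm$ are then global minimizers for small $\varepsilon$.

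Differentiating the stationarity equations at $\varepsilon=0$ gives $\mathcal H\dot z_+=-z_2b$ and $R\mathcal HR\,\dot z_-=z_2b$. Since $Rb=b$, we obtain $\dot p_\pm=\mp2z_2\nu'$, that is,
$$p_+-p_-=-4\varepsilon z_2\nu'+O(\varepsilon^2).$$
Finally, let $\delta:=z_+-z_-$. From $C_+z_+=C_-z_-=c_\varepsilon$ we get $C_+\delta=(C_--C_+)z_-$ and $C_-\delta=(C_--C_+)z_+$. Therefore
$$\delta^\top(C_++C_-)\delta=-(g_+-g_-)^\top(p_+-p_-)=-16\varepsilon^2z_2^2\,\nu'^\top H\nu'+O(\varepsilon^3).$$
This is negative for small $\varepsilon\ne0$, so $C_+$ or $C_-$ has a negative direction. ∎

**Proof of Theorem 1.** We have seen that (c)$\Rightarrow$(b)$\Rightarrow$(a). Suppose that (c) fails. We show that $W$ is $K$–unstable. By Lemma 3 and homogeneity, the repelling matrices then form a non–empty open cone, and (a) fails.

*Case A: $K=1$.* Here $W$ has a non–singular $3\times3$ submatrix. Apply Proposition 2 and Lemma 5.

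*Case B: $K\ge2$ and $\mathsf{rank}(S)\ge3$.* Here $S$ has a non–singular $3\times3$ submatrix, and the same two results apply.

In the remaining cases $2\le K\le\min\{I,J\}-2$, and after rescaling $s_{ij}=\alpha_i+\beta_j$.

*Case C: all but at most one of the $\beta_j$ are equal, or the same holds for the $\alpha_i$.* After rescaling and possibly transposing, all weights outside one column equal $1$. Since (c3) fails, at least two entries of that column exceed its minimum. Thus $W$ has a $4\times4$ submatrix as in Proposition 3, and Lemma 5 applies.

*Case D: otherwise.* Take $u$ and $v$ to be the vectors of ones. Choose $P,Q$ with orthonormal rows such that $P\,\mathsf{diag}(\alpha)P^\top=\mathsf{diag}(\alpha')$ and $Q\,\mathsf{diag}(\beta)Q^\top=\mathsf{diag}(\beta')$. By (4), the quotient norm is the weighted norm with weights $1/(\alpha'_i+\beta'_j)$.

The $\alpha'_i$ are the eigenvalues of the compression of $\mathsf{diag}(\alpha)$ to $\mathbf 1^\perp$, which are the roots of the derivative of $\prod_i(x-\alpha_i)$. If the $\alpha_i$ take $r$ distinct values, $m$ of them repeatedly, then the $\alpha_i'$ take $r-1+m$ distinct values. This number is at least three, because $I\ge4$ and we are not in Case C. The same holds for the $\beta'_j$.

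The quotient weights therefore contain a non–singular $3\times3$ Cauchy matrix. They are $(K-1)$–unstable by Proposition 2 and Lemma 5, and Lemma 4 completes the proof. ∎

**Proof of Theorem 2.** (i) If $D\ge0$, then replacing a complex rank–one matrix by the matrix of its absolute values does not increase any $|d_{ij}-n_{ij}|$. So $\rho\le1$ by (2).

Let $D>0$ and let $M$ be a best approximation. Then $M\ge0$, since otherwise taking absolute values would improve it strictly. A zero row or column would contradict stationarity, so $M=uv^\top$ with $u,v>0$. For $T=xv^\top+uy^\top$ we have
$$t_{ij}^2/m_{ij}=(x_i^2/u_i)v_j+2x_iy_j+u_i(y_j^2/v_j).$$
The first and last terms form tangent matrices, which are orthogonal to $E$. By (1),
$$\langle(1+\mathcal L)T,T\rangle=\sum_{i,j}w_{ij}\frac{d_{ij}}{m_{ij}}t_{ij}^2>0\qquad(T\neq0).$$
Together with non–degeneracy this gives $\rho<1$.

(ii) The repelling matrices form an open cone, so it suffices to find a non–negative one. In Case B above, Proposition 2 and Lemma 5 provide it. In Case D, the matrix $D+t\mathbf 1\mathbf 1^\top$ is positive for large $t$.

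In Case C our assumption gives $K\ge3$. Delete a row and a column that avoid the $4\times4$ submatrix. By Lemma 5 the remaining weights are $(K-1)$–unstable, and they define the quotient norm for two coordinate vectors. By Lemma 3, the quotient norm for nearby positive vectors $u,v$ is also $(K-1)$–unstable. Lemma 4 then gives positive repelling data. ∎

**Proof of example (3).** Let $M=3\cdot\mathbf 1\mathbf 1^\top$ and $x=e_1-e_2$. Then $W\circ E=5xx^\top$ and $\|E\|_W^2=50.5$.

Let $N$ have rank one and squared error at most $50.5$. Then all $n_{ii}\ge2.28$. Hence $n_{ij}n_{ji}=n_{ii}n_{jj}\ge2.28^2$ and $n_{12}n_{23}n_{31}>0$. If $n_{12}<0$, then $n_{k3}$ and $n_{3k}$ are both negative for $k=1$ or $k=2$. These two cells alone contribute at least $2(3+2.28)^2>50.5$, which is impossible.

So $n_{12}+n_{21}\ge2\sqrt{n_{11}n_{22}}$. With $\Delta:=N-M$ we obtain
$$\|D-N\|_W^2-\|E\|_W^2\ge\|\Delta\|_W^2-10(\sqrt{n_{11}}-\sqrt{n_{22}})^2\ge\|\Delta\|_W^2-3(\Delta_{11}^2+\Delta_{22}^2),$$
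which forces $N=M$.

Finally, take $U=V=\sqrt3\,\mathbf 1$ and $X=-Y=x$. Then $\|T\|_W^2=36$ and $\langle\mathcal LT,T\rangle=-40$, so $\rho\ge10/9$. ∎

## References

[1] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM; 1996.

[2] H.G. Bock, *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, Bonner Mathematische Schriften 183; 1987.

[3] L. Brickman, On the field of values of a matrix, *Proc. Amer. Math. Soc.*, vol. 12, 1961, pp. 61–66.

[4] J.M. Danskin, The theory of max–min, with applications, *SIAM J. Appl. Math.*, vol. 14, 1966, pp. 641–664.

[5] J.P. Dedieu and M. Shub, Newton's method for overdetermined systems of equations, *Math. Comp.*, vol. 69, 2000, pp. 1099–1115.

[6] M. Dressler and R. Krone, Multiple typical ranks in matrix completion, arXiv:2010.09777, 2020.

[7] C. Eckart and G. Young, The approximation of one matrix by another of lower rank, *Psychometrika*, vol. 1, 1936, pp. 211–218.

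[8] N. Gillis and F. Glineur, Low–rank matrix approximation with weights or missing data is NP–hard, *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011, pp. 1149–1165.

[9] G.H. Golub, Some modified matrix eigenvalue problems, *SIAM Review*, vol. 15, 1973, pp. 318–334.

[10] M. Ispány, Gy. Michaletzky, J. Reiczigel, G. Tusnády, P. Tusnády, and K. Varga, "Approximation of non–negative integer–valued matrices with application to Hungarian mortality data", *in Proceedings of MTNS 2010*, Budapest, 2010.

[11] Y. Li, Y. Liang, and A. Risteski, Recovery guarantee of weighted low–rank approximation via alternating minimization, arXiv:1602.02262, 2016.

[12] N. Srebro and T. Jaakkola, "Weighted low–rank approximations", *in Proceedings of ICML 2003*, AAAI Press, 2003, pp. 720–727.

[13] J.F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.*, vol. 28, 2003, pp. 246–267.

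[14] P. Terray, Variable projection framework for the reduced–rank matrix approximation problem by weighted least–squares, arXiv:2505.03347, 2025.

[15] Q. Tran–Dinh, Extended Gauss–Newton and ADMM–Gauss–Newton algorithms for low–rank matrix optimization, arXiv:1606.03358, 2016.
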